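# A Short Proof for a Corrected Insertion Heuristic for Central Cycle Problems

Claude

*Autonomous unpublished manuscript*

Lamb [6] gives a modified insertion heuristic for complete networks obeying the triangle inequality. His main theorem states that its circuit on $k$ nodes is at most $2(1-1/k)$ times as long as a shortest circuit on those nodes. This paper shows that the bound is false for the heuristic as he describes it, even with farthest insertion. It corrects one step, so that a new node is compared with every earlier node rather than only the nearest two. It then gives a short proof of the whole theorem for the corrected heuristic, with the same constant, any order of insertion and $O(k)$ time for the $k$th update. The same proof shows that the original heuristic is well defined and that its circuit weighs at most twice as much as the tree it maintains.

keywords: insertion heuristic, circuit, spanning tree, eccentricity, worst-case bound

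## 1. INTRODUCTION

A route for a mobile service should be short and should pass near every customer. Central cycle problems ask for a circuit in a network that balances these aims. Repeatedly adding the node farthest from the circuit meets the second aim to within a factor of two, for a given number of stops [4]. The difficulty is to keep the circuit short while doing so.

Lamb [6] proposes to maintain a tree alongside the circuit, and to split and rejoin the circuit when a tree edge is replaced. His Theorem 2 makes three assertions, for any order of insertion: the steps can always be carried out, the result $C_k$ is a circuit, and

$$w(C_k)\leqslant 2\left(1-\frac1k\right)w(C_k^*). \tag{1}$$

Here $w$ denotes length and $C_k^*$ is a shortest circuit on the $k$ nodes chosen so far.

The first two assertions are true. The third is false for the heuristic in [6], so the theorem cannot be proved exactly as printed. We prove all three after correcting the way the tree is updated, with no added assumption on the network or the order of insertion.

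The proof is short because insertion, splitting and joining can be treated as one operation, which we call a graft. A single observation about grafts replaces the lemma on intersecting paths, the case analysis and the rebuilding of path families in [6]. A single exchange argument then compares the tree with $C_k^*$. Neither step relies on a cited result.

Section 2 fixes terminology and Section 3 describes earlier work. Section 4 proves the theorem and bounds the running time. Section 5 gives the example that makes a correction necessary.

## 2. DEFINITIONS

As in the theorem of [6], $G$ is a complete graph on $n$ nodes whose nonnegative edge weights $w$ obey the triangle inequality. We put $w(uu)=0$ and write $w(H)$ for the total weight of the edges of $H$. The *eccentricity* $\operatorname{ecc}(H)$ of a subgraph or set of nodes $H$ is the greatest distance from a node of $G$ to its nearest node in $H$.

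A *circuit* is a cyclic sequence of distinct nodes. A circuit on one node has weight zero, and a circuit on two nodes uses their edge twice. When we say that a graph *contains* a circuit, we mean one with at least three nodes.

An *arc* of a circuit $C$ is a set of nodes that are consecutive on $C$. The complement of an arc is an arc. We write $C[X]$ for the circuit obtained by skipping the nodes outside $X$. To *open* a circuit at $x$ is to remove one of its edges at $x$, leaving a path with $x$ as an end. A one-node circuit opens to a one-node path.

The two *sides* of an edge $f$ of a tree $T$ are the node sets of the components of $T\setminus f$.

Let $T$ be a tree and $C$ a circuit on the same nodes, and let $v$ be a new node. A *graft* of $v$ produces a tree $T'$ and a circuit $C'$ on the enlarged node set as follows.

* Delete any set of edges from $T$, leaving components with node sets $X_1,\dots,X_m$. Choose $x_i\in X_i$ for each $i$, and add the edges $vx_1,\dots,vx_m$ to get $T'$.
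* Open $C[X_i]$ at $x_i$ to get a path $P_i$, read in either direction. Put $C'=v,P_1,\dots,P_m$.

## 3. BACKGROUND

Rosenkrantz, Stearns and Lewis [7] prove the bound (1) for nearest and cheapest insertion, where the heuristic dictates the order of the nodes. The classical double-tree method gives the same constant on any set of nodes. It finds a minimum spanning tree, doubles the edges and shortcuts an Euler tour. Apart from [6], this is the argument closest to ours. It builds the circuit afresh, whereas we analyse a circuit inherited from the previous step, and we need no Euler tour.

Burkard, Deineko and Woeginger [1] and Deineko and Tiskin [3] optimise over the circuits that the double-tree method can produce. As [3] notes, such circuits visit the descendants of each node of the rooted tree consecutively. This is the arc property in our Lemma 1. It is also equivalent to Lamb's condition that each tree edge lies on exactly two of the tree paths joining neighbours on the circuit. The property is therefore known, and our contribution is the short proof that the heuristic preserves it.

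Discarding a heaviest edge of a circuit is a standard way to find a minimum spanning tree (see the red rule in Tarjan [9]), and the exchange we use is its usual justification. Spira and Pan [8] and Chin and Houck [2] update a minimum spanning tree in linear time when a node is added. Our implementation is essentially that of [2]. The eccentricity bound for farthest insertion is due to Dyer and Frieze [4] and Gonzalez [5].

All our statements about [6] refer to the 2006 text.

## 4. BOUNDS ON INSERTION HEURISTICS

The *original heuristic* [6, Fig. 2] starts with a tree $T_1$ and a circuit $C_1$ on one node, and attaches the second node in the only possible way. For each later node $v$, it finds the nearest and second nearest nodes $x$ and $y$ of $C_k$, and a heaviest edge $e$ on the path of $T_k$ between them.

* If $w(vy)\geqslant w(e)$, it adds $vx$ to the tree and inserts $v$ next to $x$ in the circuit.
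* Otherwise it replaces $e$ by $vx$ and $vy$. It splits $C_k$, at two edges running between the sides of $e$, into a circuit on each side. It opens these at $x$ and $y$ and joins them to form $v,x,\dots,x',y',\dots,y$, where $x'$ and $y'$ are the other ends of the two paths.

In effect, it adds $vx$ and $vy$ to the tree and deletes a heaviest edge of the circuit they create. The *corrected heuristic* of FIG. 1 adds all the edges from $v$ instead.

> Let $T_1$ and $C_1$ consist of any one node.
>
> For $k=1,2,\dots$, until no node remains or a stopping criterion is met:
>
> 1. Choose any node $v$ not in $C_k$.
> 2. Add to $T_k$ the edge $vu$ for every node $u$ of $T_k$.
> 3. While the graph contains a circuit, choose one and delete a heaviest edge of it. Call the resulting tree $T_{k+1}$.
> 4. Let $X_1,\dots,X_m$ be the node sets of the components of $T_{k+1}-v$, and let $x_i$ be the neighbour of $v$ in $X_i$.
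> 5. Open each $C_k[X_i]$ at $x_i$ to get $P_i$, and let $C_{k+1}=v,P_1,\dots,P_m$.

FIG. 1. The corrected heuristic.

**Lemma 1** *If $T$ and $C$ are built from one node by grafts, then the sides of every edge of $T$ are arcs of $C$, and $w(C)\leqslant 2w(T)$.*

**Proof.** The arc property is vacuous for one node. Suppose it holds for $T$ and $C$, and graft $v$ to get $T'$ and $C'$. It is enough to check one side of each edge of $T'$. A new edge $vx_i$ has side $X_i$, which is an arc of $C'$ by construction. An old edge within $X_i$ has side $S\cap X_i$, where $S$ is its side in $T$ that omits $x_i$. Since $S$ is an arc of $C$, the set $S\cap X_i$ is an arc of $C[X_i]$. It omits $x_i$, so opening at $x_i$ does not break it, and it is an arc of $C'$.

By the triangle inequality, each edge of $C$ weighs no more than the path of $T$ between its ends. An edge $f$ of $T$ lies on that path just when the ends are on opposite sides of $f$. As the sides are arcs, this happens for exactly two edges of $C$. Summing gives $w(C)\leqslant 2w(T)$. ∎

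**Theorem 1** *Let $G$ be complete, with nonnegative weights obeying the triangle inequality. However the nodes are ordered and the other choices are made, every step of the corrected heuristic can be carried out, $C_k$ is a circuit on the $k$ chosen nodes, and*

$$w(C_k)\leqslant 2w(T_k)\leqslant 2\left(1-\frac1k\right)w(C_k^*),$$

*where $C_k^*$ is a shortest circuit on those nodes. Everything except the last inequality also holds for the original heuristic.*

**Proof.** Step 3 keeps the graph connected, so it ends with a tree. Each component of $T_{k+1}-v$ is then a subtree of $T_k$ containing exactly one neighbour of $v$. Thus each iteration is a graft, and Lemma 1 gives the first inequality.

Each iteration of the original heuristic is also a graft, by induction. Its first case is a graft with $m=1$. In its second case the sides $X_1$ and $X_2$ of $e$ are arcs by Lemma 1. So the split is possible and yields $C_k[X_1]$ and $C_k[X_2]$, and the join completes a graft with $m=2$.

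It remains to prove the last inequality for the corrected heuristic, and we may assume $k\geqslant2$. Every edge between two of the $k$ chosen nodes has been added exactly once, when its later end was inserted. So $T_k$ consists of all these edges except those deleted, say $e_1,\dots,e_r$ in order of deletion. Each $e_j$ is a heaviest edge of a circuit $Z_j$ that uses none of $e_1,\dots,e_{j-1}$.

Remove a heaviest edge from $C_k^*$. This leaves a tree $M$ on the chosen nodes with $w(M)\leqslant(1-1/k)w(C_k^*)$. For $j=1,\dots,r$ in turn, if $M$ contains $e_j$, replace it by another edge of $Z_j$ joining its two sides. Such an edge exists because $Z_j\setminus e_j$ is a path between the ends of $e_j$. The replacement keeps $M$ a tree, does not increase its weight and restores none of $e_1,\dots,e_{j-1}$. At the end $M$ contains no deleted edge, so $M=T_k$. ∎

This completes the proof of the bound. We now check that the correction keeps the $O(k)$ time and space per iteration given in [6], apart from choosing $v$ and testing whether to stop.

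To carry out Step 3, root $T_k$ anywhere and take the star of new edges at $v$ as a working tree. Process the edges of $T_k$ one at a time, each after all the edges below it. To process an edge, add it to the working tree and delete a heaviest edge of the unique circuit formed.

That edge can be found in constant time. The processed edges, including any since deleted, group the nodes of $T_k$ into subtrees, which we call *pieces*. For the top node $t$ of each piece, store a heaviest edge $h(t)$ on the path from $t$ to $v$ in the working tree. This path stays in the piece until its last edge, and initially $h(t)=tv$.

When we process the edge from $u$ to its parent $t$, these nodes are the tops of different pieces. The new circuit consists of $ut$ and their two paths to $v$, so we delete the heaviest of $ut$, $h(u)$ and $h(t)$. If we delete $h(t)$, the path from $t$ now runs through $u$, and we reset $h(t)$ to the heavier of $ut$ and $h(u)$. Otherwise $h(t)$ is unchanged. Other pieces are unaffected, so Step 3 takes $O(k)$ time and space.

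Step 4 needs one search of $T_{k+1}$. For Step 5, one pass round $C_k$ distributes its nodes among the circuits $C_k[X_i]$, which we then open and concatenate. These steps also take $O(k)$ time and space.

Finally, consider *farthest insertion*, in which $v$ is always a node farthest from $C_k$.

**Corollary 1** *Let $G$ be as in Theorem 1, given by its weight matrix, and let $1\leqslant p\leqslant n$. With farthest insertion, the corrected heuristic finds in time $O(np)$ a circuit $C_p$ that satisfies (1) with $k=p$ and has $\operatorname{ecc}(C_p)\leqslant2\operatorname{ecc}(Q)$ for every nonempty set $Q$ of at most $p$ nodes.*

**Proof.** Updating the distance from each node to the circuit takes $O(n)$ time per iteration, which gives the time bound. For the eccentricity we repeat the argument of [4, 5]. Suppose $\rho=\operatorname{ecc}(C_p)>0$. The $p$ chosen nodes and a farthest remaining node are pairwise at least $\rho$ apart. Two of these $p+1$ nodes share a nearest node in $Q$, so $\rho\leqslant2\operatorname{ecc}(Q)$. ∎

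## 5. A COUNTEREXAMPLE

The proof in [6] asserts that the original heuristic maintains a minimum spanning tree. This can fail, because an edge from $v$ to a node other than its nearest two may improve the tree. We show that (1) fails too, and that no rule for breaking ties or choosing the side of an insertion can rescue it.

**Theorem 2** *There is a complete graph on 23 nodes, with positive weights obeying the triangle inequality, on which every complete run of the original heuristic with farthest insertion, started at the unique node of least eccentricity, violates (1).*

**Proof.** Let $N\geqslant2$ and $0<\varepsilon<1/4$. Take $n=3N+2$ nodes $z$, $s$ and $a_i,b_i,c_i$ for $1\leqslant i\leqslant N$, joined by the links in Table 1. Let $w$ be the shortest-path distance along links, which obeys the triangle inequality.

TABLE 1. Links of the example, for all $i$ and $j$.

| Link | Length |
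|---|---|
| $zc_i$ | $1$ |
| $zb_i$ | $1+\varepsilon$ |
| $zs$ | $1+2\varepsilon$ |
| $sb_i,\ sc_i$ | $1+3\varepsilon$ |
| $a_ib_i,\ a_ic_i,\ b_ic_j$ | $1+4\varepsilon$ |

Every link has length in $[1,2)$ and so is a shortest path. For $i\neq j$ we have

$$w(za_i)=2+4\varepsilon,\qquad w(a_ia_j)\geqslant3,\qquad w(b_ib_j)\geqslant2,\qquad w(c_ic_j)\geqslant2.$$

Every node other than $z,a_i,b_i,c_i$ is more than $2+4\varepsilon$ from $a_i$. Hence $z$ is the unique node of least eccentricity, and the run starts there.

The node nearest to each of $s$, $b_i$ and $c_i$ is $z$, and each $a_i$ is nearer to $z$ than to any other $a_j$. So farthest insertion takes the nodes in decreasing order of distance from $z$: all the $a_i$, then $s$, then all the $b_i$, then all the $c_i$. At every step $x=z$.

We claim that the tree is always a star centred on $z$. If this holds before a step with $k\geqslant2$, then $e=zy$, and there are two possibilities.

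* If $v$ is $s$ or some $a_j$, then $y$ is some $a_i$, and $w(vy)>2+4\varepsilon=w(e)$.
* If $v$ is some $b_j$ or $c_j$, then $y=s$, and $w(vy)=1+3\varepsilon>w(e)$.

Either way, the heuristic adds $vz$ to the tree and inserts $v$ next to $z$. This proves the claim.

The path $C_k-z$ therefore grows only at its ends. In the final circuit the $a_i$ form one arc, the $b_i$ at most two arcs and the $c_i$ at most two arcs. So $N-1$ of its edges have the form $a_ia_j$, and at least $2(N-2)$ have the form $b_ib_j$ or $c_ic_j$. Counting $1$ for every edge and adding the excess on these gives

$$w(C_n)\geqslant(3N+2)+2(N-1)+2(N-2)=7N-4.$$

The circuit $z,s,b_1,a_1,c_1,\dots,b_N,a_N,c_N$ uses only links, so $w(C_n^*)\leqslant n(1+4\varepsilon)$. Hence

$$2\left(1-\frac1n\right)w(C_n^*)\leqslant(6N+2)(1+4\varepsilon).$$

With $N=7$ and $\varepsilon=1/200$, the right-hand side is $44.88$, while $w(C_n)\geqslant45$. ∎

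Taking $N$ large and $\varepsilon$ small shows that the original heuristic cannot guarantee any constant factor below $7/3$.

## 6. DISCUSSION

The bound (1) has two independent parts. The circuit weighs at most twice as much as the tree after any sequence of grafts, however they are chosen. The tree weighs at most $(1-1/k)w(C_k^*)$ provided that every edge is considered and only heaviest edges of circuits are discarded. The original heuristic meets the first condition but overlooks edges, and considering them all costs no more in order of running time.

We have not determined the worst-case ratio of the original heuristic or tested the corrected one. The computational results in [6] concern the original, so the comparison with ordinary farthest insertion may be worth repeating.
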